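# The Worth of an Ebit: A No-Free-Lunch Theorem for Entangled Data Sets and Arbitrary Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum no-free-lunch (NFL) theorem for entangled data sets concerns a Haar-random unitary, and it rates one training pair of Schmidt rank $r$ as equal to $r$ unentangled pairs. We ask how much entanglement can be worth under the prior most favorable to it, once every copy of an output state counts as one example. Inputs are known and chosen in advance, while measurements and computation are unrestricted. We prove that a learner reaching risk $R$ from $N$ examples of total entanglement entropy $S$ can be replaced by one reaching risk $2R+\varepsilon$ from $N+\lceil 32S/\varepsilon\rceil$ unentangled examples. This holds for every target in every dimension. The term $S/\varepsilon$ is optimal up to a constant when the Schmidt rank is polynomially large in $N/\varepsilon$ and the dimension is large enough. Entanglement is worth less to a learner that identifies a member of a finite class exactly. If such a learner uses $t$ distinct states with flat Schmidt spectra and errs with probability $\eta$, then $2N+\tilde O(t/\varepsilon)$ unentangled examples give risk $4\eta+\varepsilon$. The factor two, which is that of superdense coding, cannot be lowered.

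---

*Introduction.—* No-free-lunch (NFL) theorems bound the performance of a learner by the data it receives. Poland, Beer and Osborne [1] proved one for learning a unitary from pairs of input and output states. Sharma *et al.* [2] allowed the inputs to be entangled with a reference system. They found that $t$ pairs of Schmidt rank $r$ act like $rt$ unentangled pairs, and they proposed to regard entanglement as a currency alongside data.

This exchange rate is computed for a Haar-random target, with unlimited copies of each pair. A target that one hopes to learn from a modest number of copies must come from a very different prior. Structure can make entanglement useless, as for commuting unitaries [3]. It can also favor entanglement, as in superdense coding [4], where one entangled example identifies a Pauli operator and two unentangled ones are needed. For noisy Pauli channels measured after each use, the advantage can be exponential [5]. So we ask: **over all priors on the unitary, what is the largest number of unentangled examples that one ebit can save?**

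In this Letter we answer the question up to a constant. At risk $\varepsilon$, an ebit never saves more than $O(1/\varepsilon)$ examples. For suitable priors and large Schmidt rank, it saves that many. An example of Schmidt rank $r$ is thus worth at most $1+O(\varepsilon^{-1}\log r)$ unentangled ones, whatever the dimension. We also show that, for a learner that identifies the target exactly, the largest advantage is a factor of two, up to an additive term.

The closest result we know is due to Huang, Kueng and Preskill [6], with a precursor in Ref. [7]. They predict one observable on the $m$-qubit output of a channel to average squared error $O(\varepsilon)$, and they replace $N$ coherent uses by $O(mN/\varepsilon)$ measured ones. Their counting argument charges for every output qubit, whether or not any entanglement is present. Our bound charges only for ebits, and our lower bound holds against collective measurements. Chiribella, D'Ariano and Roetteler [8] trade a reference for extra queries, but they allow entanglement between the inputs of different queries, which we exclude. Other work treats particular classes: unrestricted unitaries with limited measurements or memory [9,10], and circuits of bounded size [11,12]. To our knowledge, neither a bound in terms of entanglement entropy nor the factor two was known for general priors.

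We first fix the setting, then state the theorems and describe the priors that saturate them. All proofs are in the Supplemental Material.

*Results.—* Let $U$ be an unknown unitary in dimension $d$. As in Ref. [2], the risk of a hypothesis unitary $V$ is the mean squared trace distance between the two outputs on a Haar-random input:

$$
R_U(V)=\int dx\,\big(1-|\langle x|U^\dagger V|x\rangle|^2\big)=\frac{d^2-|\mathrm{Tr}\,U^\dagger V|^2}{d(d+1)} .\tag{1}
$$

A training set has $t$ input states with Schmidt decompositions

$$
|\psi_j\rangle=\sum_k\sqrt{p_{j,k}}\,|\xi_{j,k}\rangle|k\rangle ,
$$

each of rank at most $r$. The learner knows these states and receives $N_j$ copies of $(U\otimes I)|\psi_j\rangle$. We call each copy an *example*. The number of examples and their total entanglement entropy are

$$
N=\sum_jN_j,\qquad S=-\sum_jN_j\sum_kp_{j,k}\ln p_{j,k}\le N\ln r .\tag{2}
$$

A learner is any joint measurement of the examples whose outcome is a unitary $V$. Inputs may be drawn at random, independently of $U$, but they are not chosen adaptively. Examples are *unentangled* if $r=1$. Their inputs are then entangled neither with a reference nor with one another.

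*NFL theorem for arbitrary priors.—* Our main result removes the entanglement from any given learner. Expectations are over measurement outcomes and random inputs.

**Theorem 1.** *Fix a training set with $N$ examples and entanglement entropy $S$, and a learner with output $V$. For every integer $M\ge1$ and every $0<\gamma\le1$, there is a learner using $N+M$ unentangled examples whose output $V'$ satisfies, for every $U$,*

$$
\mathbb E\,R_U(V')\le(1+\gamma)\,\mathbb E\,R_U(V)+\frac{32\,S}{\gamma M}.\tag{3}
$$

Let $R^*_\mu(m)$ be the infimum of the average risk achievable from $m$ unentangled examples under a prior $\mu$. Taking $\gamma=1$ shows that every learner with entangled data obeys

$$
\mathbb E_{U\sim\mu}\,\mathbb E\,R_U(V)\ \ge\ \sup_{M\ge1}\Big[\tfrac12R^*_\mu(N+M)-\frac{16\,S}{M}\Big].\tag{4}
$$

Any NFL bound for unentangled examples therefore yields one for entangled examples.

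The new learner replaces each entangled input by a random Schmidt vector. It uses the other $M$ examples to give exponential weights to the outcomes of the old learner. It cannot list those outcomes and then select one, because measuring destroys its data. Instead, it reweights the measurement before performing it. Operator concavity of the logarithm controls the resulting risk, and the missing coherence between Schmidt vectors costs at most $S$.

The reweighted measurement has the form introduced by Beigi and Tomamichel [13]. The weights and the random stopping time come from classical aggregation [14], and the scores are classical shadows [15].

The second result shows that the term $S/M$ is needed.

**Theorem 2.** *Let $r=2^n$ with $n$ a positive multiple of $8$, and let $N$ be a positive multiple of $2n$. Suppose that $0<\varepsilon\le1/32$, $N/\varepsilon\le r^{1/8}$ and $d\ge r^2$. There is a prior with the following properties.*

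*(a) $N$ examples with $n$ ebits each give average risk at most $\varepsilon r^{-1/8}$.*

*(b) Every learner using at most $10^{-4}Nn/\varepsilon$ examples, each unentangled or of Schmidt rank at most $r^{1/4}$, has average risk at least $\varepsilon$.*

The third result concerns learners that recover the target exactly.

**Theorem 3.** *Let $\{U_a\}$ be a finite class. Suppose that a learner with $N$ examples outputs $U_a$ with probability $1-\eta_a$ when the target is $U_a$. Suppose also that the nonzero Schmidt coefficients of each of its $t$ input states are equal. For every $M\ge1$, there is a learner using $2N+M$ unentangled examples such that, for all $a$,*

$$
\mathbb E\,R_{U_a}(V')\le4\eta_a+\frac{64\,(3t+\ln M+1)}{M}.\tag{5}
$$

*Conversely, fix $N$ and let $d\to\infty$. There are finite classes, with the uniform prior, that $N$ copies of the Choi state identify with error tending to $0$, while $2N-1$ unentangled examples leave average risk tending to $1$.*

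No separation between the members of the class is assumed. For arbitrary Schmidt coefficients, (5) holds with $3t$ replaced by

$$
\Lambda=\sum_j\big[3m_j+(m_j-1)\ln(N_j+1)\big].\tag{6}
$$

Here $m_j$ is the number of intervals $(2^{-i-1},2^{-i}]$ that contain some $p_{j,k}$.

*Implications of results.—* Suppose that $N$ examples of Schmidt rank $r$ give risk $\varepsilon$. By Theorem 1, $N+\lceil32\varepsilon^{-1}N\ln r\rceil$ unentangled examples give risk $3\varepsilon$. At fixed risk, a bounded number of ebits per example therefore saves only a bounded factor, however large the system and however unusual the prior.

This is consistent with the $rt$ law of Ref. [2], which counts distinct inputs. Entanglement can reduce that count by a factor $r$. When copies are counted, the Schmidt rank gives way to the entropy, and a full-rank state that is nearly a product state is worth little more than a product state.

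Theorem 3 has a different form, because the entropy does not appear in (5). If $N$ copies of the Choi state identify the target with small error, then $2N+O(\varepsilon^{-1}\log\varepsilon^{-1})$ unentangled examples give small risk. Sharma *et al.* mention superdense coding as an analogy for their theorem. For exact identification from Choi states, it gives the largest possible advantage to leading order in $N$.

*Saturating priors.—* The unitary in Theorem 2 has a large simple part and a small complicated part. The large part applies phases determined by secret bits. The small part is Haar random, subject to commuting with a group of Pauli operators determined by the same bits.

A Bell measurement on an entangled example reveals order $n$ bits about this group. The entangled learner thus obtains the large part, and it can afford to ignore the small one. For weakly entangled inputs, the span of the training states is approximately an error-detecting code [16] for the secret group. The small part then looks Haar random. The bits must be read from the large part, at a cost of order $1/\varepsilon$ examples each.

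The converse in Theorem 3 uses a random class, slightly smaller than the space spanned by $N$ Choi states.

*Discussion.—* We have bounded the value of entangled data for every prior, and we have exhibited priors that meet the bounds. The results concern the number of examples only. The learners in Theorems 1 and 3 use collective measurements, and we make no claim that they are efficient. Theorem 2 requires a large Schmidt rank, so the best dependence on $\varepsilon$ at small rank remains open. It would also be interesting to treat adaptive inputs, and to decide whether a dimension-free bound survives when the unentangled learner has no quantum memory.

---

# Supplemental Material

Sections A, B and C prove Theorems 1, 2 and 3. We write measurements as POVMs with finitely many outcomes. For general POVMs, sums become integrals.

## A. No-Free-Lunch Theorem for Arbitrary Priors

The logarithm is operator monotone and operator concave [17]. We use two standard consequences of concavity. For $A,B>0$,

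$$
\ln B\le\ln A+\mathcal D_A(B-A),\qquad \mathcal D_A(Y):=\int_0^\infty(A+\tau)^{-1}Y(A+\tau)^{-1}d\tau .\tag{A1}
$$

For a POVM $\{E_c\}$ and numbers $w_c>0$, the operator Jensen inequality gives

$$
\ln\sum_cw_cE_c\ge\sum_c(\ln w_c)E_c .\tag{A2}
$$

Throughout this section, $\lambda=\gamma/16$.

### 1. Scoring a hypothesis with one example

Draw a Haar-random input $|x\rangle$. Measure $U|x\rangle$ with the uniform POVM $\{d\,|u\rangle\langle u|\,du\}$, and define

$$
L(V)=(d+1)\big(|\langle u|U|x\rangle|^2-|\langle u|V|x\rangle|^2\big).
$$

The learner knows $L(V)$ up to an additive term that is independent of $V$.

**Lemma 1.** *For every $V$,*

$$
\mathbb E\,L(V)=R_U(V),\qquad \mathbb E\,e^{-\lambda L(V)}\le1-\frac{\lambda}{1+\gamma}R_U(V).
$$

*Proof.* Condition on $x$. Put $y=Ux$, $\tilde y=Vx$ and $f=1-|\langle y|\tilde y\rangle|^2$. Since $(d+1)\,\mathbb E|u\rangle\langle u|=I+|y\rangle\langle y|$, we have $\mathbb E L=f$.

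For a unit vector $a$, Hölder's inequality and the Haar moments give

$$
\mathbb E\big[(d+1)|\langle u|a\rangle|^2\big]^j\le(d+1)^j\,d\,\frac{(j+1)!}{d(d+1)\cdots(d+j)}\le(j+1)!\,.
$$

The operator $|y\rangle\langle y|-|\tilde y\rangle\langle\tilde y|$ has rank at most two, with eigenvalues $\pm\sqrt f$. Hence $\mathbb E|L|^j\le2f^{j/2}(j+1)!\le2f(j+1)!$ for $j\ge2$. As $\lambda\le1/16$,

$$
\mathbb E\,e^{-\lambda L}\le1-\lambda f+2f\sum_{j\ge2}(j+1)\lambda^j\le1-\lambda(1-7\lambda)f .
$$

Finally, $(1-7\gamma/16)(1+\gamma)\ge1$, and the average of $f$ over $x$ is $R_U(V)$. ∎

### 2. Reweighting a measurement

Let $\{F_c\}$ be a POVM on a finite-dimensional register, with a unitary $V_c$ attached to each outcome. From $M$ independent examples with scores $L_1,\dots,L_M$, define

$$
w_c^{(i)}=\exp\Big(-\lambda\sum_{l\le i}L_l(V_c)\Big),\qquad A_i=\sum_cw_c^{(i)}F_c,\qquad Q^{(i)}_c=\mathcal D_{A_i}\big(w_c^{(i)}F_c\big).
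$$

Here $A_0=I$ and $A_i>0$. The map $\mathcal D_A$ is positive and $\mathcal D_A(A)=I$, so $Q^{(i)}$ is a POVM. Also, $\mathcal D_{sA}(sY)=\mathcal D_A(Y)$ for $s>0$. The unknown common factor in the weights therefore cancels, and the learner can construct $Q^{(i)}$.

The *reweighted learner* draws $i$ uniformly from $\{0,\dots,M-1\}$, measures the register with $Q^{(i)}$, and outputs $V_c$. If the register is in the state $|z\rangle$, its expected risk is $\langle z|\Gamma_U|z\rangle$, where

$$
\Gamma_U=\frac1M\sum_{i=0}^{M-1}\mathbb E\sum_cR_U(V_c)\,Q_c^{(i)},\qquad0\le\Gamma_U\le I .
$$

**Lemma 2.** $\displaystyle\ \Gamma_U\le-\frac{1+\gamma}{\lambda M}\,\mathbb E\ln A_M .$

*Proof.* By (A1),

$$
\ln A_{i+1}-\ln A_i\le\sum_c\big(e^{-\lambda L_{i+1}(V_c)}-1\big)Q_c^{(i)} .
$$

The score $L_{i+1}$ is independent of the positive operators $Q_c^{(i)}$. By Lemma 1, the expectation of the right side is at most

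$$
-\frac{\lambda}{1+\gamma}\,\mathbb E\sum_cR_U(V_c)Q_c^{(i)} .
$$

Sum over $i$ and use $\ln A_0=0$. ∎

### 3. Removing the reference

Restrict each reference to the support of its marginal. The entangled data then take the form

$$
|\Phi_U\rangle=\sum_{\mathbf k}\sqrt{p_{\mathbf k}}\,|z_{\mathbf k}\rangle|\mathbf k\rangle,\qquad|z_{\mathbf k}\rangle=U^{\otimes N}|\xi_{\mathbf k}\rangle .
$$

Here $|\xi_{\mathbf k}\rangle$ is a product of $N$ Schmidt vectors, all $p_{\mathbf k}$ are positive, and $-\sum_{\mathbf k}p_{\mathbf k}\ln p_{\mathbf k}=S$. Let the given learner have POVM $\{E_c\}$ and outputs $V_c$.

The new learner draws $\mathbf k$ with probability $p_{\mathbf k}$ and obtains $|z_{\mathbf k}\rangle$ from $N$ unentangled examples. With $M$ further examples, it runs the reweighted learner for the POVM $F_c=\langle\mathbf k|E_c|\mathbf k\rangle$.

Put $W=\sum_cw_c^{(M)}E_c$ and $W_{\mathbf k}=\langle\mathbf k|W|\mathbf k\rangle$. Given $\mathbf k$, the operator $A_M$ equals $W_{\mathbf k}$. Lemma 2 gives

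$$
\mathbb E\,R_U(V')\le-\frac{1+\gamma}{\lambda M}\,\mathbb E\sum_{\mathbf k}p_{\mathbf k}\langle z_{\mathbf k}|\ln W_{\mathbf k}|z_{\mathbf k}\rangle .\tag{A3}
$$

For any vector $v=\sum_{\mathbf k}v_{\mathbf k}\otimes|\mathbf k\rangle$, the Cauchy–Schwarz inequality gives

$$
\langle v|W|v\rangle=\Big\|\sum_{\mathbf k}W^{1/2}(v_{\mathbf k}\otimes|\mathbf k\rangle)\Big\|^2\le\sum_{\mathbf k}p_{\mathbf k}^{-1}\langle v_{\mathbf k}|W_{\mathbf k}|v_{\mathbf k}\rangle .
$$

Thus $W\le\sum_{\mathbf k}p_{\mathbf k}^{-1}W_{\mathbf k}\otimes|\mathbf k\rangle\langle\mathbf k|$. Take logarithms, evaluate in $|\Phi_U\rangle$, and apply (A2):

$$
\sum_{\mathbf k}p_{\mathbf k}\langle z_{\mathbf k}|\ln W_{\mathbf k}|z_{\mathbf k}\rangle+S\ \ge\ \langle\Phi_U|\ln W|\Phi_U\rangle\ \ge\ \sum_c\langle\Phi_U|E_c|\Phi_U\rangle\ln w_c^{(M)} .
$$

By Lemma 1, the last expression has expectation $-\lambda M\,\mathbb E R_U(V)$. Substituting in (A3) gives

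$$
\mathbb E\,R_U(V')\le(1+\gamma)\Big(\mathbb E\,R_U(V)+\frac{16S}{\gamma M}\Big).
$$

Since $\gamma\le1$, this proves Theorem 1. ∎

## B. A Prior That Saturates the Bound

### 1. The prior

Put $g=n/8$ and $h=7n/8$. For $v=(v_1,v_2)\in\mathbb F_2^{2h}$, let $\sigma_v=X^{v_1}Z^{v_2}$ be the corresponding $h$-qubit Pauli operator. A *secret* is a matrix $A\in\mathbb F_2^{2h\times g}$. It defines the $n$-qubit operators

$$
P_u=Z^u\otimes\sigma_{Au},\qquad u\in\mathbb F_2^g ,
$$

which satisfy $P_uP_{u'}=\pm P_{u+u'}$. Let $\mathcal G_A$ be the group of unitaries on $\mathbb C^r$ that commute with all $P_u$.

Draw $N/(2n)$ independent uniform secrets. Together they have $\ell=7Nn/64$ entries, which we write as signs $s_1,\dots,s_\ell$. For each secret $A$, draw $2n$ independent Haar-random elements of $\mathcal G_A$. Call all these unitaries $B_1,\dots,B_N$.

Choose $\theta\in(0,\pi/4]$ with $\sin^2\theta=16\varepsilon$, and put $q=\lfloor(d-Nr)/(2\ell)\rfloor$. The target is

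$$
U=B_1\oplus\dots\oplus B_N\oplus D_s\oplus I,\qquad D_s=\bigoplus_{i=1}^{\ell}e^{\mathrm i\theta s_iZ}\otimes I_q .
$$

The last summand fills the remaining dimensions. The assumptions $d\ge r^2$ and $N\le r^{1/8}$ give

$$
2q\ell\ge d-Nr-2\ell\ge(d+1)/2 .\tag{B1}
$$

### 2. The entangled learner

For each $j$, use a maximally entangled input on the block of $B_j$, and measure the output in the Bell basis [18]. The outcome is a Pauli operator $Q=X^xZ^z\otimes\sigma_v$, obtained with probability $|\mathrm{Tr}\,Q^\dagger B_j|^2/r^2$.

This probability vanishes unless $Q$ commutes with every $P_u$. The commuting Pauli operators lie in $\mathcal G_A$, so Haar invariance makes them equally likely after averaging over $B_j$. Commutation means that $u\cdot x=[Au,v]$ for all $u$, where $[\cdot,\cdot]$ is the symplectic form. Hence $v$ is uniform, and $x$ lists the symplectic products of $v$ with the columns of $A$.

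The $2n$ independent vectors $v$ belonging to one secret span $\mathbb F_2^{2h}$, except with probability at most $2^{2h-2n}=r^{-1/4}$. When they span, they determine $A$.

If all secrets are found, the learner outputs $V=I\oplus D_s\oplus I$. Then $|\mathrm{Tr}\,U^\dagger V|\ge d-2Nr$, so $R_U(V)\le4Nr/d$. The average risk is at most

$$
\frac{N}{2n}\,r^{-1/4}+\frac{4N}{r}\le Nr^{-1/4}\le\varepsilon r^{-1/8}.
$$

This proves (a).

### 3. Inputs of low rank do not see the symmetry

**Lemma 3.** *Let $\rho$ be a state on $\mathbb C^r$ of rank at most $\kappa$, and let $W$ be a fixed unitary. For a uniform secret $A$,*

$$
\mathbb E_A\min_{C\in\mathcal G_A}\|(C-W)\rho^{1/2}\|_2^2\le2^{g+1}\sqrt{\kappa/r}.
$$

*Proof.* The twirl $\mathcal T(Y)=2^{-g}\sum_uP_uYP_u^\dagger$ maps into the $*$-algebra of operators commuting with all $P_u$. For $C\in\mathcal G_A$ we have $\mathrm{Tr}\,CY=\mathrm{Tr}\,C\mathcal T(Y)$. Polar decomposition inside this algebra shows that the minimum equals $2-2\|\mathcal T(\rho W^\dagger)\|_1$.

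Let $J_W$ be the block row with entries $2^{-g/2}P_uW\rho^{1/2}$. Then $\|J_W\|_2=1$ and $\mathcal T(\rho W^\dagger)=J_IJ_W^\dagger$. Writing $|J|=(J^\dagger J)^{1/2}$, we have

$$
\|J_IJ_W^\dagger\|_1=\big\||J_I||J_W|\big\|_1\ge\mathrm{Tr}\,|J_I||J_W| .
$$

The Powers–Størmer inequality [19] states that $\|\sqrt a-\sqrt b\|_2^2\le\|a-b\|_1$ for $a,b\ge0$. The minimum is therefore at most

$$
\big\||J_I|-|J_W|\big\|_2^2\le\|J_I^\dagger J_I-J_W^\dagger J_W\|_1 .\tag{B2}
$$

Let $\omega=\bigoplus_u2^{-g}\rho$, and let $\Pi$ project onto the support of $\rho$. Then $J_W^\dagger J_W-\omega=\omega^{1/2}Y$. Here $Y$ has zero diagonal blocks and off-diagonal blocks $2^{-g/2}\Pi W^\dagger P_u^\dagger P_{u'}W\rho^{1/2}$. Since $\|\omega^{1/2}\|_2=1$,

$$
\|J_W^\dagger J_W-\omega\|_1^2\le\|Y\|_2^2=\sum_{u\ne0}\mathrm{Tr}\big[(W\Pi W^\dagger)\,P_u(W\rho W^\dagger)P_u^\dagger\big].
$$

For $u\neq0$ the vector $Au$ is uniform, so averaging over $A$ depolarizes the last $h$ qubits. Hence $\mathbb E_AP_u\rho'P_u^\dagger\le2^{-h}I$ for every fixed state $\rho'$. It follows that

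$$
\mathbb E_A\|J_W^\dagger J_W-\omega\|_1\le\sqrt{2^{g-h}\kappa}=2^g\sqrt{\kappa/r}.
$$

The same bound holds with $W=I$. The triangle inequality in (B2) completes the proof. ∎

Now consider a training set with $M\le10^{-4}Nn/\varepsilon$ examples of Schmidt rank at most $r^{1/4}$. By conditioning, we may take it to be deterministic. Let $\rho$ be the average of its $M$ input marginals, so that $\operatorname{rank}\rho\le\kappa:=Mr^{1/4}$.

For numbers $\alpha_i$ in the unit disk, $1-\prod_i|\alpha_i|^2\le2\sum_i(1-\mathrm{Re}\,\alpha_i)$. The data produced by two unitaries $U$ and $\tilde U$ therefore have trace distance at most

$$
\sqrt M\,\|(U-\tilde U)\rho^{1/2}\|_2 .\tag{B3}
$$

We couple $U$ to a unitary whose first $N$ blocks are independent of the secrets. Let $\rho_j$ be the compression of $\rho$ to block $j$, and let $A$ be the secret of that block. Independently for each $j$:

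1. Draw a Haar-random unitary $W_j$ on $\mathbb C^r$.
2. Choose $C_j\in\mathcal G_A$ minimizing $\|(C_j-W_j)\rho_j^{1/2}\|_2$.
3. Draw a Haar-random $G_j\in\mathcal G_A$, and set $B_j=G_jC_j$ and $\tilde B_j=G_jW_j$.

Given the secrets, the $B_j$ have the distribution required by the prior, and the $\tilde B_j$ are independent Haar unitaries on $\mathbb C^r$. Let $\tilde U$ be $U$ with each $B_j$ replaced by $\tilde B_j$.

Each $\rho_j$ has rank at most $\kappa$, and $\sum_j\mathrm{Tr}\rho_j\le1$. Lemma 3 thus gives

$$
\mathbb E\|(U-\tilde U)\rho^{1/2}\|_2^2=\sum_j\mathbb E\|(C_j-W_j)\rho_j^{1/2}\|_2^2\le2^{g+1}\sqrt{\kappa/r}.
$$

Let $\tau$ be the mean trace distance between the two sets of data. By (B3) and $M\le10^{-4}n\,r^{1/8}$,

$$
\tau^4\le4M^3r^{-1/2}\le4\cdot10^{-12}\,n^32^{-n/8}<10^{-8}.\tag{B4}
$$

The last step uses $n^32^{-n/8}<2100$ for all $n$.

### 4. The lower bound

We first turn a hypothesis into an estimate of $s$. Let $\operatorname{dist}(Y,Y')=\min_\varphi\|Y-e^{\mathrm i\varphi}Y'\|_2$. By (1),

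$$
\operatorname{dist}(U,V)^2=2\big(d-|\mathrm{Tr}\,U^\dagger V|\big)\le2(d+1)R_U(V).
$$

Choose $\hat s$ so that $D_{\hat s}$ is nearest to the compression of $V$ to the block of $D_s$. Then $\operatorname{dist}(D_s,D_{\hat s})\le2\operatorname{dist}(U,V)$. If $s$ and $\hat s$ differ in $H$ places, then $\operatorname{dist}(D_s,D_{\hat s})^2=8qH\sin^2\theta$. With (B1), this gives

$$
R_U(V)\ge\frac{qH\sin^2\theta}{d+1}\ge\frac{4\varepsilon H}{\ell}.\tag{B5}
$$

We now apply Assouad's method to the data of $\tilde U$. Let $\pi_i$ be the weight of $\rho$ on the $i$th summand of $D_s$, so that $\sum_i\pi_i\le1$. Fix the $\tilde B_j$ and all signs except $s_i$. By (B3), flipping $s_i$ moves the data by trace distance at most $2\sin\theta\sqrt{M\pi_i}$. Any estimate of $s_i$ is therefore wrong with probability at least $\frac12-\sin\theta\sqrt{M\pi_i}$.

Average over $i$, and return to the data of $U$ using (B4):

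$$
\frac{\mathbb E H}{\ell}\ge\frac12-\sin\theta\sqrt{M/\ell}-\tau .
$$

Here $\tau<1/8$, and $M\sin^2\theta/\ell\le(1024/7)\cdot10^{-4}<1/64$. Thus $\mathbb EH/\ell\ge1/4$, and (B5) proves (b). ∎

## C. Exact Identification and the Factor Two

We prove (5) for arbitrary Schmidt coefficients, with $\Lambda$ from (6) in place of $3t$. For flat spectra every $m_j$ equals $1$, so $\Lambda=3t$.

### 1. The unentangled inputs

Consider one input $|\psi\rangle=\sum_k\sqrt{p_k}|\xi_k\rangle|k\rangle$. Group its indices into $m$ classes, according to the dyadic interval containing $p_k$. Choose a class $\beta$ with probability $p_\beta=\sum_{k\in\beta}p_k$. Then draw independent uniform phases and prepare

$$
|\phi\rangle=\sum_{k\in\beta}\sqrt{p_k/p_\beta}\;e^{\mathrm i\vartheta_k}|\xi_k\rangle .
$$

The mean of $|\phi\rangle\langle\phi|$ is the marginal of $|\psi\rangle$.

Restrict the reference to its support. Every vector of the output and reference can then be written as $e=(T\otimes I)\psi$ for a linear map $T$. Direct substitution gives $\langle U\phi|T\phi\rangle=\langle f|e\rangle$, where

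$$
f=\frac1{p_\beta}\sum_{k,l\in\beta}\sqrt{p_k}\,e^{\mathrm i(\vartheta_k-\vartheta_l)}|k,l\rangle,\qquad|k,l\rangle:=U|\xi_k\rangle\otimes|l\rangle .
$$

Put $\chi_\beta=\sum_{k\in\beta}\sqrt{p_k/p_\beta}\,|k,k\rangle$. Averaging over the class and the phases gives $\mathbb Ef=(U\otimes I)\psi$ and

$$
K:=\mathbb E|f\rangle\langle f|=\sum_\beta\Big(|\chi_\beta\rangle\langle\chi_\beta|+\sum_{k\ne l\in\beta}\frac{p_k}{p_\beta}|k,l\rangle\langle k,l|\Big).\tag{C1}
$$

This is a spectral decomposition, with $m$ eigenvalues equal to $1$. In a class of size $b\ge2$, each further eigenvalue $x=p_k/p_\beta$ is at most $2/(b+1)\le2/3$. The squares of these eigenvalues sum to at most $2(b-1)/(b+1)\le2$. Since $-\ln(1-y)\le3y/2$ on $[0,4/9]$, their product $\prod(1-x^2)^{-1}$ is at most $e^3$.

The trace of $(K^2)^{\otimes\nu}$ on the symmetric subspace is the sum of all monomials of degree $\nu$ in the squared eigenvalues. Sum freely over the exponents of the eigenvalues below $1$. There are then at most $(\nu+1)^{m-1}$ choices for the remaining exponents, so

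$$
\mathrm{Tr}_{\rm sym}\,(K^2)^{\otimes\nu}\le(\nu+1)^{m-1}e^{3m}.\tag{C2}
$$

This bound does not depend on $d$, and it depends on $r$ only through $m$. The trace of $K$ itself can be as large as $r$, which is why we take two batches of examples.

### 2. Two batches

Let $\Psi=\bigotimes_j\psi_j^{\otimes N_j}$ and $\Phi_a=(U_a^{\otimes N}\otimes I)\Psi$. Let $\Pi$ project onto the tensor product of the $t$ symmetric subspaces, so that $\Pi\Phi_a=\Phi_a$. Let $E_a$ be the POVM element with which the given learner outputs $U_a$. Define $e_a$ and $T_a$ by

$$
e_a=\Pi E_a\Phi_a=(T_a\otimes I)\Psi .
$$

Since $E_a|\Phi_a\rangle\langle\Phi_a|E_a\le E_a^2\le E_a$, we have

$$
\langle\Phi_a|e_a\rangle=1-\eta_a,\qquad\|e_a\|^2\le1-\eta_a,\qquad\sum_a|e_a\rangle\langle e_a|\le\Pi .\tag{C3}
$$

A *batch* $\boldsymbol\phi$ is a product of $N$ independent inputs from Section C.1, one for each factor of $\Psi$. Let $K_a$ be the tensor product of their operators (C1), taken with $U=U_a$. Linearity and independence give

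$$
\mathbb E\|T_b\boldsymbol\phi\|^2=\|e_b\|^2,\qquad
\mathbb E\langle U_a^{\otimes N}\boldsymbol\phi|T_b\boldsymbol\phi\rangle=\langle\Phi_a|e_b\rangle,\qquad
\mathbb E|\langle U_a^{\otimes N}\boldsymbol\phi|T_b\boldsymbol\phi\rangle|^2=\langle e_b|K_a|e_b\rangle .
$$

Take two independent batches, and set

$$
v_a=U_a^{\otimes N}\boldsymbol\phi\otimes U_a^{\otimes N}\boldsymbol\phi',\qquad y_a=T_a\boldsymbol\phi\otimes T_a\boldsymbol\phi',\qquad G=\sum_b|y_b\rangle\langle y_b| .
$$

The unit vector $v_a$ is the state of the $2N$ unentangled examples. By (C3),

$$
\mathbb E\|y_a\|^2\le1,\qquad\mathbb E\|v_a-y_a\|^2=1-2(1-\eta_a)^2+\|e_a\|^4\le2\eta_a .\tag{C4}
$$

By Cauchy–Schwarz, (C3) and (C2),

$$
\mathbb E\langle v_a|G|v_a\rangle=\sum_b\langle e_b|K_a|e_b\rangle^2\le\sum_b\langle e_b|K_a^2|e_b\rangle\le\mathrm{Tr}\,\Pi K_a^2\le e^\Lambda .\tag{C5}
$$

### 3. The learner

Let $P$ project onto the eigenspaces of $G$ with eigenvalue at most $Me^\Lambda$, and put $z_b=Py_b$. By (C5), $\mathbb E\|(I-P)v_a\|^2\le1/M$. With (C4), this gives

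$$
\mathbb E\|v_a-z_a\|^2=\mathbb E\|(I-P)v_a\|^2+\mathbb E\|P(v_a-y_a)\|^2\le\frac1M+2\eta_a .\tag{C6}
$$

The operators $F_b=|z_b\rangle\langle z_b|/(Me^\Lambda)$ sum to at most $I$, and they are known to the learner. Attach the hypothesis $U_b$ to $F_b$. Complete them to a POVM by one more outcome, with an arbitrary hypothesis. The new learner is the reweighted learner of Section A.2 for this POVM, with $\gamma=1$ and $M$ further examples.

Let the target be $U_a$, and condition on the two batches. All scores of $U_a$ vanish, so $A_M\ge F_a$. For $z_a\ne0$ and $\hat z=z_a/\|z_a\|$, this implies

$$
\langle\hat z|A_M^{-1}|\hat z\rangle\le Me^\Lambda/\|z_a\|^2 .
$$

Lemma 2 and the scalar Jensen inequality now give

$$
\langle z_a|\Gamma_{U_a}|z_a\rangle\le\frac{32}{M}\|z_a\|^2\ln\frac{Me^\Lambda}{\|z_a\|^2}\le\frac{32}{M}\Big(\|z_a\|^2(\Lambda+\ln M)+\frac1e\Big).
$$

The final bound also holds when $z_a=0$. Since $0\le\Gamma_{U_a}\le I$,

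$$
\langle v_a|\Gamma_{U_a}|v_a\rangle\le2\langle z_a|\Gamma_{U_a}|z_a\rangle+2\|v_a-z_a\|^2 .
$$

Averaging over the batches with (C4) and (C6), we obtain

$$
\mathbb E\,R_{U_a}(V')\le4\eta_a+\frac{64(\Lambda+\ln M)+64/e+2}{M}\le4\eta_a+\frac{64(\Lambda+\ln M+1)}{M}.
$$

This proves (5).

### 4. The factor two is optimal

Fix $N$. Draw $\mathcal N=\lfloor d^{2N-1/2}\rfloor$ independent Haar unitaries, and let $g_{ab}=\mathrm{Tr}(U_a^\dagger U_b)/d$ be the overlaps of their Choi states.

The Haar moment $\mathbb E|\mathrm{Tr}\,U|^{2j}$ is the dimension of the commutant of the representation $U\mapsto U^{\otimes j}$. This commutant is spanned by $j!$ permutations. Hence $\mathbb E|g_{ab}|^{2j}\le j!/d^{2j}$ for $a\ne b$. Apply Markov's inequality with $j=N$, and again with $j=4N$ and a union bound. For large $d$, some choice of the unitaries satisfies both

$$
\frac1{\mathcal N}\sum_{a\ne b}|g_{ab}|^{2N}\le\frac{2\,N!}{\sqrt d}\qquad\text{and}\qquad\max_{a\ne b}|g_{ab}|\le d^{-1/2}.\tag{C7}
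$$

For unit vectors with Gram matrix $\mathsf G$, the square-root measurement errs on vector $a$ with probability at most $\sum_{b\ne a}|\mathsf G_{ab}|^2$ [20]. By (C7), $N$ Choi states therefore identify the target with average error at most $2N!/\sqrt d$.

Call $V$ *close* to $a$ if $|\mathrm{Tr}\,U_a^\dagger V|^2/d^2\ge2d^{-1/4}$. Suppose that $V$ is close to $c$ indices. The Gram matrix of their Choi states has norm at most $1+cd^{-1/2}$. Hence $2cd^{-1/4}\le1+cd^{-1/2}$, which gives $c\le d^{1/4}$.

Condition on the inputs of a learner with $2N-1$ unentangled examples. Its POVM elements have total trace $d^{2N-1}$. The probability that its output is close to the uniformly chosen target is therefore at most

$$
d^{1/4}\,d^{2N-1}/\mathcal N=O(d^{-1/4}).
$$

By (1), its average risk is $1-O(d^{-1/4})$. This completes the proof of Theorem 3. ∎
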